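# Walk fast only if you are wide: The Softmax Bottleneck in Parallel Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the width of the output layer limits parallel sampling in masked diffusion models (MDMs). Given exact conditional marginals, the bisection sampler of Bansal et al. generates a length-$L$ random walk on any graph in $O(\log L)$ rounds. A real denoiser, however, produces its marginals through a softmax whose width $d$ is smaller than the vocabulary size $n$. On graphs of bounded degree this costs left-to-right sampling nothing, because constant width suffices. We prove that it can cost parallel sampling almost its entire speedup.

We construct undirected graphs of maximum degree four on which every deterministic adaptive policy, with any backbone and any embeddings of width $d\le n^{1/2-\alpha}$, needs $\Omega(L/\log n)$ rounds, for $L$ up to a power of $n$. With $R$ rounds the KL error per token is $\Omega(1/R)$, whereas at full width it decays exponentially in $R$. A *strided bisection sampler* matches both bounds when $d$ is polynomial in $n$, so the worst-case speedup over left-to-right sampling is $\Theta(\log d)$. If the graph is supplied as a prompt, the same limit holds for widths up to a constant fraction of $n$. Splitting vertices into sub-tokens restores logarithmic depth at the same width, while a small mixture of softmaxes does not.

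## 1 Introduction

An MDM generates a sequence in rounds. In round $r$, a policy inspects the revealed positions $U_r$ and chooses a block $B_r$, whose tokens are drawn independently from the denoiser's marginals $p_i$. For a deterministic policy, the target law $\nu$ and the output law $q$ satisfy [BGS+25; BCK+26]

$$
\mathrm{KL}(\nu\|q)=\underbrace{\mathbb E_\nu\sum_r\sum_{i\in B_r}\mathrm{KL}\big(\nu(X_i\mid X_{U_r})\,\|\,p_i(\cdot\mid X_{U_r})\big)}_{\text{approximation error}}+\underbrace{\mathbb E_\nu\sum_r \mathrm{TC}_\nu(X_{B_r}\mid X_{U_r})}_{\text{dependence error}}. \tag{1}
$$

Here $\mathrm{TC}_\nu$ is the divergence of the block's conditional law from the product of its marginals.

Bansal, Cho, Kumar, Sanghavi and Sarkar [BCK+26] study (1) for random walks on graphs, with vertices as tokens. Their bisection sampler reveals the midpoint of every masked interval. It has no dependence error and takes $\lceil\log_2(L+1)\rceil$ rounds. With exact marginals, this order is optimal [WLLL26].

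Bisection also changes what the denoiser must predict. The vertex next to a revealed one has only a few possible values. A midpoint can range over a large set that varies with the context. In the experiments of [BCK+26], a network of width $256$ is trained on a graph with $500$ vertices and average degree $7$. Its unconditional samples are valid walks with frequency $1.000$ under sequential lowest-entropy decoding, and $0.777$ under bisection. The gap must come from the learned marginals. This leads us to ask,

*Can a denoiser that is narrower than its vocabulary represent the marginals needed by any fast sampler, and how much parallelism does a given width permit?*

We give the sampler full knowledge of the graph and unlimited computation. We restrict only the width of its softmax layer.

**Contributions.**

**1. A near-linear lower bound for first-order walks.** On a suitable graph of maximum degree four with at most $n$ vertices, every sampler of width at most $n^{1/2-\alpha}$ has total variation error close to one unless it uses $\Omega(L/\log n)$ rounds (Theorem 2). The length $L$ can be a power of $n$. No argument based on dependence error alone can give more than $\lceil\log_2(L+1)\rceil$ here.

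**2. A matching sampler.** Strided bisection uses $O(L/\log d+\log\log d)$ rounds at width $d$ on every graph of bounded degree (Theorem 3). For polynomial widths below $\sqrt n$, we thereby determine the worst-case number of rounds, $\Theta(L/\log d)$, and the worst-case error per token in $R$ rounds, $\Theta(1/R)$ (Corollary 4).

**3. Widths proportional to the vocabulary.** When the embeddings are fixed before the graph is known, the speedup is $\Theta(\log d)$ even if $n=O(d)$ (Theorem 1).

**4. A separation between two remedies.** A constant number of sub-tokens per vertex gives $O(\log L)$ rounds at polynomial width. Mixing up to $n^{\alpha/100}$ softmaxes leaves the lower bound intact (Section 5).

## 2 Preliminaries on graph walks and narrow denoisers

Let $G=(V,E)$ be a simple undirected graph. As in [BCK+26], the lazy walk has $P(v\mid u)=1/(\deg u+1)$ when $v=u$ or $uv\in E$. We start it from its stationary law $\pi(u)\propto\deg u+1$ and write $\nu$ for the law of $X_{1:L}$. Logarithms are natural unless a base is shown.

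**Definition 1 (Width-$d$ sampler).** A width-$d$ denoiser has embeddings $\phi_v\in\mathbb R^d$, biases $\beta_v\in\mathbb R$, and marginals
$$p_i(v\mid x_U)\propto\exp\big(\langle\phi_v,h_i(x_U)\rangle+\beta_v\big).$$
The backbone $h_i(x_U)\in\mathbb R^d$ is an arbitrary function of $i$, $U$ and $x_U$. A policy is an arbitrary map from $(U,x_U)$ to a nonempty set of masked positions. Together they form an *$R$-round sampler* if, starting from $U=\emptyset$, all positions are revealed within $R$ rounds whatever values are drawn.

For a randomized policy, our lower bounds hold for each value of its random seed. They therefore bound the right side of (1) averaged over seeds, which is the error measured in [BCK+26]. We make no claim about the divergence of the mixture over seeds.

Given $x\in V^L$, we can run the policy while reading values from $x$. Let $p_i^x$ be the marginal at position $i$ in the round that reveals it. Then $q(x)=\prod_i p_i^x(x_i)$.

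Our lower bounds use one property of the softmax. For a threshold $\theta>0$, call $\{v:p_i(v\mid x_U)>\theta\}$ the *heavy set*. It has at most $1/\theta$ elements. It is also a *halfspace*, meaning a set of the form
$$\{v:\langle\psi_v,y\rangle>0\},\qquad \psi_v:=(\phi_v,\beta_v,1),\quad y\in\mathbb R^{d+2}. \tag{2}$$

Our graphs are built from expanders. By [MSS15], there are simple cubic bipartite graphs $F_0=K_{3,3},F_1,F_2,\dots$, each a 2-lift of the previous one, whose adjacency eigenvalues lie in $[-2\sqrt2,2\sqrt2]$ apart from the simple eigenvalues $\pm3$. The graph $F_j$ has $N=6\cdot2^j$ vertices. Its lazy kernel $Q$ is symmetric and satisfies $|Q^t(w,w')-1/N|\le(24/25)^t$. In particular,
$$\frac1{2N}\le Q^t(w,w')\le\frac3{2N}\qquad\text{for }t\ge\tau(N):=\lceil25\log 2N\rceil. \tag{3}$$

## 3 Understanding parallel unmasking via output width

A fast sampler must draw many tokens far from everything already revealed. We give two graph families on which a narrow denoiser cannot predict such tokens. In the first, the embeddings are chosen before the graph. In the second, they may be fitted to it.

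### 3.1 Shuffled communities: the graph is given as a prompt

**Definition 2.** Let $N=6\cdot2^j$ and $n=mN$. A *shuffled community graph* consists of $m$ disjoint copies of $F_j$, placed on $V=[n]$ by a uniformly random bijection.

**Theorem 1.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$ and $N\ge40(d+3)$. Fix width-$d$ embeddings and biases. With probability at least $1-2^{-N}$ over the graph, for all $L$ and $R$, every $R$-round sampler using these embeddings and biases satisfies*
$$\mathrm{KL}(\nu\|q)\ge\frac{\log m}{8}\left(\frac{L}{2R\,\tau(N)}-1\right).$$
*The backbone and the policy may depend on the graph.*

Take $m=m_0$ and $N\le80(d+3)$. Then $n=O(d)$, and bounded KL error requires $\Omega(L/\log d)$ rounds.

A token at distance at least $\tau(N)$ from a nonempty context is nearly uniform on the current community. No small halfspace covers much of a random community, so each such token costs $\Omega(\log m)$. The proof is in Appendix B.

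### 3.2 The $(m,\ell,D)$ bottleneck graph: the embeddings are fitted to the graph

Embeddings trained on one graph can simply encode its communities. To defeat them, we put the difficulty in the connections between communities.

**Definition 3.** Let $\ell=6\cdot2^j$, $D=2^k$, $K=F_j$ and $F=F_{j+k}$, so that $F$ has $N=\ell D$ vertices. Composing the lifts gives a covering map $F\to K$. Fix a vertex $o$ of $K$, and call its $D$ preimages *ports*. Let $H$ be a $D$-regular bipartite multigraph with $m$ vertices on each side. An *$(m,\ell,D)$ bottleneck graph* has a copy $\{a\}\times F$ of $F$, called a community, for each vertex $a$ of $H$. For each edge $ab$ of $H$, it has one edge from a port of community $a$ to a port of community $b$. Every port is used once.

This graph is simple and has $2mN$ vertices, all of degree three or four.

**Theorem 2 (Main lower bound).** *Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$. There is $C=C(\alpha,\varepsilon)$ such that, for all $n\ge C$ and $1\le R\le n^{\alpha/10}$, some bottleneck graph with at most $n$ vertices has the following property. For every $L\ge CR\log n$, every $R$-round sampler of width $d\le n^{1/2-\alpha}$ satisfies*
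$$\mathrm{TV}(\nu,q)\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{KL}(\nu\|q)\ge\frac{L}{CR}.$$

The walk changes community on a time scale $\ell\asymp R\log n$, but it mixes within a community in $O(\log n)$ steps. Revealed tokens therefore give only $O(\log n)$ steps of warning before a crossing. In $R$ rounds the policy is unlikely to stop that close to one, so it usually jumps straight into the next community.

At that moment, the new community could be any common neighbor in $H$ of the two communities surrounding it. For random $H$, no embedding allows small halfspaces to capture these common neighborhoods. The true token thus receives very little probability.

A true walk consequently contains many pairs of low-probability tokens in adjacent communities. The sampler rarely produces such a pair, because $H$ is sparse. Appendix C turns this into a test that distinguishes $\nu$ from $q$.

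## 4 A bisection sampler for narrow denoisers

A narrow softmax can approximate every distribution of small support. We therefore take the longest steps that keep supports small. For maximum degree $\Delta\ge1$ and $d\ge2(\Delta+1)$, define the stride and the number of striding rounds by
$$t=\left\lfloor\frac{\log(d/2)}{\log(\Delta+1)}\right\rfloor,\qquad k=R-\lceil\log_2t\rceil.$$

**Strided bisection.** Cut $[L]$ into consecutive segments of length $kt$, of which the last may be shorter. Process the segments in parallel, each using only its own revealed tokens.

1. In rounds $1,\dots,k$, reveal the offsets $0,t,\dots,(k-1)t$, one per round.
2. Fill the remaining intervals, each of length at most $t-1$, by bisection.

**Theorem 3.** *Let $G$ have at most $n$ vertices and maximum degree at most $\Delta$, and suppose $k\ge1$. For every $\eta>0$, there is a width-$d$ denoiser with which strided bisection takes at most $R$ rounds and satisfies*
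$$\mathrm{KL}(\nu\|q)\le\big(\lceil L/(kt)\rceil-1\big)\log n+\eta.$$
*In particular, $\lceil L/t\rceil+\lceil\log_2t\rceil$ rounds give error at most $\eta$. For regular graphs on a given vertex set, the embeddings and biases do not depend on the graph.*

The proof is in Appendix D. The case $t=1$ shows that width $10$ suffices for left-to-right sampling on the graphs of Theorem 2. The last assertion shows that the round bound following Theorem 1 is tight for $d\ge8$ and $L\ge\log^2d$.

**Corollary 4 (Width, rounds and error).** *Fix $\Delta\ge4$ and $\alpha\in(0,1/4)$. Let $n$ be large and $n^\alpha\le d\le n^{1/2-\alpha}$. Consider the best width-$d$ sampler on the worst graph with at most $n$ vertices and maximum degree at most $\Delta$.*

1. *For $\log^2n\le L\le n^{\alpha/10}$, any fixed total variation error in $(0,1)$ takes $\Theta(L/\log d)$ rounds.*
2. *For $C\log\log n\le R\le n^{\alpha/10}$ and $L\ge CR\log n$, with $C$ a large constant, the optimal $R$-round KL error is $\Theta(L/R)$.*

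*At width $n$, the corresponding quantities are at most $\lceil\log_2(L+1)\rceil$ and $L\log n/(2^R-1)$.*

## 5 Implications beyond the standard output layer

The classical remedy for a narrow softmax is to mix several softmaxes with context-dependent weights [YDSC18]. Another is to write each token as several sub-tokens, as in [CSL+25]. The two have very different effects on parallel sampling.

**Proposition 5.**

1. *Theorem 2 remains true when every marginal is a mixture of at most $n^{\alpha/100}$ width-$d$ softmaxes.*
2. *Let $d\ge2$, and write each vertex as $\kappa=\lceil\log n/\log d\rceil$ digits in base $d$, each occupying its own position. On any graph with at most $n$ vertices, a width-$d$ sampler for the digit sequence attains arbitrarily small KL error in $\kappa\lceil\log_2(L+1)\rceil$ rounds.*

For example, at $d=\lceil n^{0.4}\rceil$, three digits per vertex reduce the worst-case depth from $\Theta(L/\log n)$ to $O(\log L)$. The proof is in Appendix D.

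## 6 Conclusion and future directions

Conditional independence alone does not determine how fast an MDM can sample. A walk can be easy both for a narrow sequential sampler and for a wide parallel sampler, and still be hard for every narrow parallel sampler. In the worst case, the speedup grows only logarithmically with the output width.

Our results are asymptotic and our constants are large. They do not show that width causes the particular gap observed in [BCK+26]. For embeddings fitted to a fixed graph, widths between $\sqrt n$ and $n$ remain open. Our model also excludes samplers that remask tokens, or that decide which tokens to keep after drawing them.

---

**Appendix organization.**

- **Appendix A** states the standard tools we use and discusses related work.
- **Appendix B** proves the lower bound for shuffled communities.
- **Appendix C** proves the lower bound for bottleneck graphs.
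- **Appendix D** proves the results of Sections 4 and 5.

## A Additional preliminaries and related work

### A.1 Standard tools

**Counting halfspaces.** Halfspaces through the origin of $\mathbb R^k$ have VC dimension $k$. By [Sau72], they cut out at most $(en/k)^k$ subsets of a fixed list of $n\ge k$ vectors.

**Counting sign patterns.** Let $f_1,\dots,f_M$ be real polynomials of degree at most two in $k\le M$ variables. By [War68], they attain at most $(8eM/k)^k$ sign vectors with no zero entry. The same bound holds for the vectors $(\mathbf 1\{f_i>0\})_i$. To see this, choose one witness for each such vector and subtract a sufficiently small positive constant from every $f_i$.

**Lower bounds on divergence.** For any real function $Z$, the Donsker–Varadhan inequality gives $\mathrm{KL}(\mu\|p)\ge\mathbb E_\mu Z-\log\mathbb E_pe^Z$. For any event $E$, data processing gives $\mathrm{KL}(\mu\|p)\ge\mu(E)\log(1/p(E))-\log2$.

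### A.2 Related work

**Round complexity of unmasking.** The closest results are those of [BCK+26] and [WLLL26]. The latter studies the same class of deterministic adaptive policies. It proves a tight $\Theta(\log L)$ bound for the Bernoulli walk and polynomial bounds for targets with nonlocal constraints. Its linear lower bound for Markov chains applies to confidence-ordered policies. These bounds come from the dependence term of (1). The oracle lower bounds of [AGR24; CCL25] concern a target unknown to the sampler. To our knowledge, Theorems 1 and 2 give the first tradeoffs between output width and unmasking rounds.

**Hard masked predictions.** Kim et al. [KSK+25] show that some masked prediction problems are computationally harder than next-token prediction. Our obstruction persists with unlimited computation and data.

**The softmax bottleneck.** The rank constraint on logits was identified in [YDSC18]. Later work shows that narrow softmaxes handle sparse or truncated distributions well [BJ26; ZLL26]. Those results concern a prescribed family of predictions. Here the policy chooses which predictions to request, and the lower bound must cover all its choices.

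**Techniques.** The polynomial embedding in Appendix D and the use of Warren's theorem against arbitrary embeddings both come from the study of sign rank [AFR85; AMY16]. Definition 3 is a variant of the replacement product; see [RVW02]. Schedules that reveal spaced anchors before filling gaps appear in [LPN25; WLLL26].

## B A graph family that is hard for fixed embeddings

**Proof of Theorem 1.** Set $m_0=\lceil(4e)^{40}\rceil$ and $\tau=\tau(N)$.

We first show that, with probability at least $1-2^{-N}$, every halfspace of size at most $N\sqrt m$ contains fewer than $N/10$ vertices of each community. The number of halfspaces (2) is at most
$$\big(emN/(d+2)\big)^{d+2}\le m^{d+2}e^N.$$
Each community is a uniformly random $N$-subset of $V$. It meets a fixed set of density at most $m^{-1/2}$ in at least $N/10$ points with probability at most $2^Nm^{-N/20}$. Since $d+3\le N/40$, a union bound gives failure probability at most
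$$m^{d+3}(2e)^Nm^{-N/20}\le(2e\,m^{-1/40})^N\le2^{-N}.$$
Fix a graph with this property.

Call a position *far* if it is at distance at least $\tau$ from every position revealed in an earlier round. All positions of the first block are far. Every other position is either far or within $\tau-1$ of a position from an earlier round. Hence every position is within $(R-1)(\tau-1)$ of a far position, and every run has at least $L/(2R\tau)$ far positions.

Suppose the first block has $k$ positions. Under $\nu$ their tokens lie in one community. Under the product of their marginals, this event has probability $m^{1-k}$. The first round therefore has dependence error at least $(k-1)\log m$.

Now consider a far position in a later round. Its true marginal $\mu$ is supported on the community $S$ of the revealed tokens. If there are revealed tokens on both sides, then
$$\mu(v)=\frac{Q^t(u,v)\,Q^{t'}(v,u')}{Q^{t+t'}(u,u')}$$
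for some $u,u'\in S$ and $t,t'\ge\tau$. Otherwise $\mu(v)=Q^t(u,v)$ with $t\ge\tau$. In both cases (3) gives $\mu(v)\le5/N$.

Let $p$ be the denoiser's marginal, and let $A$ be its heavy set at threshold $\theta=1/(N\sqrt m)$. Then $|A\cap S|<N/10$, so $\mu(S\setminus A)\ge1/2$. On the other hand, $p(S\setminus A)\le N\theta=m^{-1/2}$. Thus
$$\mathrm{KL}(\mu\|p)\ge\tfrac14\log m-\log2\ge\tfrac18\log m.$$
Every far position but one therefore contributes at least $\frac18\log m$ to (1), and all other terms are nonnegative. ∎

## C A graph that is hard for all embeddings

This appendix proves Theorem 2.

### C.1 Parameters

Define
$$c_1=\tfrac12(4/5)^{162},\qquad c_0=c_1^4/125,\qquad M_0=\lceil\log(3/\varepsilon)/c_0\rceil,\qquad\delta=\varepsilon/(54M_0).$$
Then $18\delta M_0=\varepsilon/3$ and $18\delta\le c_0/2$. Let $\tau=\tau(n)$, and choose:

- $\ell$, the smallest number of the form $6\cdot2^j$ with $\ell\ge R\tau/\delta$;
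- $m$, the even integer in $[\sqrt n,\sqrt n+2)$;
- $D$, the power of two in $[n^{1/2-\alpha/4},2n^{1/2-\alpha/4})$.

Set
$$N=\ell D,\qquad d'=\lfloor n^{1/2-\alpha}\rfloor+2,\qquad\theta=\frac1{\delta mN}.$$
By padding with zeros, we regard the vectors $\psi_v$ of (2) as elements of $\mathbb R^{d'}$.

Asymptotic notation refers to $n\to\infty$ with $\alpha,\varepsilon$ fixed. It is uniform in $R$, $L$ and the sampler. We have $54\tau\le\ell\le2R\tau/\delta=O(n^{\alpha/10}\log n)$. Hence $2mN\le n$ for large $n$, and
$$\frac{md'\log m}{D^2}=O(n^{-\alpha/2}\log n),\qquad\frac{\ell^2D}{m}=O(n^{-\alpha/20}\log^2n). \tag{4}$$
The estimate (3) applies to both $F$ and $K$ at all times $t\ge\tau$.

### C.2 Choosing the connections

Let $\rho=(1-\delta/2)D/m$. Consider a simple bipartite graph $H_0$ with $m$ vertices on each side, and write $\Gamma(a)$ for the neighborhood of $a$. Let $\mathcal A$ be either side and $\mathcal B$ the other. For a map $\psi:\mathcal B\to\mathbb R^{d'}$ and distinct $a,a'\in\mathcal A$, define
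$$\mathrm{ex}_\psi(a,a')=\max_A\Big(|A\cap\Gamma(a)\cap\Gamma(a')|-2\rho^2|A|\Big).$$
The maximum is over halfspaces $A=\{b\in\mathcal B:\langle\psi_b,y\rangle>0\}$. It is nonnegative, since $A$ can be empty.

**Lemma 6.** *For large $n$, there is a graph $H_0$ with all degrees in $[(1-\delta)D,D]$ such that, for both choices of $\mathcal A$ and every $\psi$,*
$$\sum_{(a,a')\in\mathcal A^2,\ a\ne a'}\mathrm{ex}_\psi(a,a')\le10m^2d'\log m.$$

**Proof.** Include each edge independently with probability $\rho$. By Chernoff's bound, the degree condition holds with probability $1-o(1)$.

Call a list $(A_1,\dots,A_m)$ of subsets of $\mathcal B$ *realizable* if its members are halfspaces for a common map $\psi$. Such a list is determined by which of the $m^2$ quadratic polynomials $\langle\psi_b,y_i\rangle$ are positive. These polynomials have $2md'\le m^2$ variables. By Warren's theorem, the number of realizable lists is at most $(4em/d')^{2md'}\le m^{4md'}$. The same bound holds for lists of length $m/2$.

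Since $m$ is even, the unordered pairs in $\mathcal A$ can be partitioned into $m-1$ perfect matchings. Fix one matching $\{a_i,a_i'\}_{i\le m/2}$ and one realizable list $(A_i)_{i\le m/2}$. Then
$$T=\sum_i|A_i\cap\Gamma(a_i)\cap\Gamma(a_i')|$$
is a sum of independent Bernoulli variables, with mean $\mu=\rho^2\sum_i|A_i|$. Thus $\mathbb Ee^T\le e^{2\mu}$, and
$$\Pr(T\ge2\mu+5md'\log m)\le m^{-5md'}.$$
A union bound over both sides, all matchings in the partitions and all realizable lists has total probability $o(1)$.

Outside this event, for every $\psi$, the sum of $\mathrm{ex}_\psi$ over each matching is at most $5md'\log m$. Summing over the matchings and the two orders of each pair proves the claim. ∎

The two sides of $H_0$ have the same total degree. We can therefore add *padding edges* to obtain a $D$-regular bipartite multigraph $H$, with at most $\delta D$ padding edges at each vertex. Let $G$ be an $(m,\ell,D)$ bottleneck graph built on $H$.

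### C.3 Crossing times

Step $t$ of the walk goes from position $t$ to position $t+1$. It is a *crossing* if it changes community. At a port, the walk crosses with probability $1/5$, and otherwise moves by the lazy kernel $Q$ of $F$. At every other vertex it moves by $Q$.

A *window* consists of $7\ell+1$ consecutive positions, which we relabel $0,\dots,7\ell$. It is *nice* if its steps contain exactly three crossings, one in each of $[\ell,2\ell)$, $[3\ell,4\ell)$ and $[5\ell,6\ell)$.

**Lemma 7.** *Conditionally on the walk up to the first position of a window, the window is nice with probability at least $c_0$.*

**Proof.** Project each community onto $K$, whose lazy kernel we denote by $Q_K$. A crossing takes the projection from $o$ to $o$ and has probability $1/5$. Steps without a crossing have the substochastic kernel
$$\widehat Q(y,y')=(4/5)^{\mathbf 1\{y=o\}}Q_K(y,y').$$

Let $\ell\le t\le3\ell$. The expected number of visits to $o$ before time $t$ by a $Q_K$-bridge from $y$ to $y'$ is
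$$\sum_{u=0}^{t-1}\frac{Q_K^u(y,o)\,Q_K^{t-u}(o,y')}{Q_K^t(y,y')}\le6\sum_{u=0}^{\lfloor t/2\rfloor}\Big(\frac1\ell+(24/25)^u\Big)\le162.$$
For the first inequality, the larger of $u$ and $t-u$ is at least $\ell/2\ge\tau$. By (3), the corresponding factor is at most three times the denominator. Jensen's inequality now gives
$$\widehat Q^t(y,y')\ge(4/5)^{162}\,Q_K^t(y,y')\ge c_1/\ell.$$

There are $\ell^3$ admissible triples of crossing times. For each triple, the four runs of steps without a crossing have lengths in $[\ell,3\ell]$. The first three runs end at $o$, and the last may end anywhere. Each triple thus has probability at least $(c_1/(5\ell))^3c_1$. Summing gives $c_0$. ∎

### C.4 A long visit contains a token of low probability

Call position $i$ *light* in $x$ if $p_i^x(x_i)\le\theta$.

Fix $5\ell+1$ consecutive positions, and shift the labels of the whole sequence so that these are $0,\dots,5\ell$. Let $\mathcal E$ be the event that steps $0,\dots,5\ell-1$ contain exactly two crossings, at times $s\in[\ell,2\ell)$ and $s'\in[3\ell,4\ell)$.

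**Lemma 8.** *For large $n$, every $R$-round sampler of width at most $n^{1/2-\alpha}$ satisfies*
$$\nu\big(\mathcal E\text{ holds and none of }s+1,\dots,s'\text{ is light}\big)\le9\delta.$$

**Proof.** On $\mathcal E$, the walk passes through communities $a,b,a'$, using edges $f,f'$ of $H$. Define
$$I=\{s-\tau+1,\dots,s'+\tau\},\qquad I^\circ=\{s+\tau+1,\dots,s'-\tau\},$$
and let $O$ consist of all positions outside $I$. Put $g=5\ell/2$. Since $\ell\ge54\tau$, the set $I^\circ$ contains $g$ and $g+1$.

Run the policy until it first selects a block $B$ that meets $I$. All values read before that round lie in $O$. Hence $B$ and the marginals of that round are functions of $(s,s',X_O)$.

If $B$ meets $I^\circ$, let $i$ be the smallest element of $B\cap I^\circ$, and let $A$ be its heavy set. Otherwise put $A=\emptyset$. The event in the lemma implies one of the following:

- **(a)** $B\cap I^\circ=\emptyset$;
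- **(b)** $B\cap I^\circ\neq\emptyset$ and $X_i\in A$.

*Step 1: comparison with independent crossing times.* Define a reference law $\widetilde\Pr$ as follows.

1. Draw $\widetilde X$ up to position $0$ as under $\nu$. Let $a$ be its community at position $0$. Continue inside $a$ with kernel $Q$ up to position $g$.
2. Choose a uniform edge $f$ of $H$ at $a$, leading to $b$. Then choose a uniform edge $f'$ at $b$, leading to $a'$.
3. Draw $\widetilde X_{g+1}$ uniformly in community $a'$. Continue inside $a'$ with kernel $Q$ up to position $5\ell$, and with $P$ afterwards.
4. Independently, draw uniform integers $s\in[\ell,2\ell)$ and $s'\in[3\ell,4\ell)$, and a uniform vertex $W$ of $F$.

Fix values $(s,s',f,f',x_O)$ that can occur on $\mathcal E$. Let $\Lambda$ be the product of $\nu(X_{\le0}=x_{\le0})$ and the reference transition probabilities of the later steps with both ends in $O$. Since $Q$ preserves the uniform law,
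$$\widetilde\Pr(s,s',f,f',\widetilde X_O=x_O)=\frac{\Lambda}{\ell^2D^2N}=\frac\Lambda{N^3}.$$

For the true walk, each step within a community has probability at most the corresponding entry of $Q$. Between positions $s-\tau$ and $s'+\tau+1$, the walk makes two crossings and three runs within communities. Each run has prescribed endpoints and length at least $\tau$. By (3),
$$\nu(\mathcal E,s,s',f,f',X_O=x_O)\le\frac\Lambda{25}\Big(\frac2N\Big)^3\le\frac\Lambda{N^3}.$$

Prescribing $X_i=(b,w)$ at a position $i\in I^\circ$ splits the middle run into two runs of length at least $\tau$. Thus
$$\nu\big(\mathcal E,s,s',f,f',X_O=x_O,X_i=(b,w)\big)\le\frac\Lambda{25}\Big(\frac2N\Big)^4\le\frac\Lambda{N^4}.$$
The right side is the reference probability of the same outer data together with $W=w$.

It therefore suffices to bound the probabilities of (a) and (b) under $\widetilde\Pr$. We compute $B$ and $A$ from $(s,s',\widetilde X_O)$, and replace $X_i$ by $(b,W)$.

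*Step 2: the policy rarely stops near a crossing.* Run the policy on the entire sequence $\widetilde X$. In each round, record the largest selected position at most $g$ and the smallest selected position above $g$, when they exist. This gives at most $R$ positions on each side, all independent of $(s,s')$.

In case (a), the block $B$ meets $I$ but avoids $I^\circ$. Its recorded left position then lies in $[s-\tau+1,s+\tau]$, or its recorded right position lies in $[s'-\tau+1,s'+\tau]$. Each recorded position allows at most $2\tau$ values of the corresponding crossing time. Hence
$$\widetilde\Pr(\text{a})\le4R\tau/\ell\le4\delta.$$

*Step 3: the new community is rarely predicted.* With probability at most $2\delta+1/D$, one of $f,f'$ is a padding edge or $f=f'$. Otherwise $a\ne a'$ and $b\in\Gamma(a)\cap\Gamma(a')$. All communities have the same stationary mass, so each such path $(a,b,a')$ in $H_0$ has reference probability $1/(2mD^2)$.

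Given $(a,a')$, the pair $(f,f')$ is independent of $(s,s',\widetilde X)$, and hence of $A$. The vertex $W$ is independent of all these variables.

For a vertex $w$ of $F$, let $A^w$ be the set of communities $b$ on the side opposite $a$ with $(b,w)\in A$. This is a halfspace for the map $\psi^w:b\mapsto\psi_{(b,w)}$, which does not depend on the context. Moreover, $\sum_w|A^w|\le|A|\le\delta mN$.

Summing over ordered pairs of distinct communities on the same side, the remaining probability of (b) is
$$
\begin{aligned}
&\frac1{2mD^2}\sum_{a\ne a'}\widetilde{\mathbb E}\Big[\frac1N\sum_w|A^w\cap\Gamma(a)\cap\Gamma(a')|\ \Big|\ a,a'\Big]\\
&\qquad\le\frac1{2mD^2}\sum_{a\ne a'}\Big(2\rho^2\delta m+\frac1N\sum_w\mathrm{ex}_{\psi^w}(a,a')\Big)\\
&\qquad\le2\delta\Big(\frac{\rho m}D\Big)^2+\frac{10md'\log m}{D^2}\ \le\ 2\delta+o(1).
\end{aligned}\tag{5}
$$
Pairs of probability zero are omitted from the first line. The last line uses Lemma 6 for each $w$ and each side, followed by (4).

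The three contributions total at most $8\delta+o(1)\le9\delta$. ∎

### C.5 Distinguishing the sampler from the walk

**Proof of Theorem 2.** Place $M=\lfloor L/(7\ell+1)\rfloor$ disjoint windows in $[L]$. For large $C$, the assumption $L\ge CR\log n$ ensures that $M\ge M_0$ and $M\ge L/(16\ell)$.

Order the positions by the round in which they are revealed, and from left to right within a round. Call a position in a window *flagged* if it is light and its community is adjacent in $H$ to that of a position of the same window that comes earlier in this order. Let $Z(x)$ be the number of flagged positions.

*Flags are rare under $q$.* The sampler can draw its tokens one at a time in this order. Given the earlier draws, the next position and its marginal are determined. If that position is in a window, at most $7\ell DN$ vertices lie in communities adjacent to those of the earlier positions in the window. A light value has probability at most $\theta$. The conditional probability of a flag is therefore at most
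$$\xi:=7\ell DN\theta=\frac{7\ell D}{\delta m}.$$
Let $\lambda=(\alpha/30)\log n$. By (4), $(7\ell+1)\xi e^\lambda=o(1)$. Conditioning successively on the draws gives, for large $n$,
$$\mathbb E_qe^{\lambda Z}\le(1+\xi e^\lambda)^{M(7\ell+1)}\le e^M. \tag{6}$$

*Flags are common under $\nu$.* In a nice window, the event $\mathcal E$ holds for positions $0,\dots,5\ell$ and also for positions $2\ell,\dots,7\ell$. The two corresponding visits are to adjacent communities. If each visit contains a light position, then whichever of these two positions comes later in the order is flagged. By Lemma 8,
$$\nu(\text{a given window is nice and has no flag})\le18\delta. \tag{7}$$

*The KL bound.* Lemma 7 and (7) give $\mathbb E_\nu Z\ge Mc_0/2$. By (6) and the Donsker–Varadhan inequality, for large $n$,
$$\mathrm{KL}(\nu\|q)\ge M\Big(\frac{\lambda c_0}2-1\Big)\ge\frac L{16\ell}\cdot\frac{\lambda c_0}4\ge\frac L{CR}.$$
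The last step uses $\ell=O(R\log n)$.

*The TV bound.* Consider the event that one of the first $M_0$ windows contains a flag. Its probability under $q$ is at most $M_0(7\ell+1)\xi=o(1)$. By Lemma 7 and (7), its probability under $\nu$ is at least
$$1-(1-c_0)^{M_0}-18\delta M_0\ge1-2\varepsilon/3.$$
Hence $\mathrm{TV}(\nu,q)\ge1-\varepsilon$ for large $n$. ∎

## D Deferred proofs from Sections 4 and 5

The next lemma is the polynomial construction of [AFR85], with interpolation used to prescribe the probabilities.

**Lemma 9.** *Identify $V$ with a set of integers, and let $\phi_v=(v,v^2,\dots,v^d)$. For any biases, every distribution $\mu$ with at most $d/2$ points in its support is a limit of width-$d$ softmax distributions with these embeddings.*

**Proof.** Let $S$ be the support. Choose a polynomial $g$ of degree less than $|S|$ with $g(v)=\log\mu(v)-\beta_v$ on $S$. The polynomial
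$$g(v)-z\prod_{u\in S}(v-u)^2$$
has degree at most $d$. It therefore equals $\langle\phi_v,h\rangle$ for some $h$, up to an additive constant that the softmax ignores. After adding the biases, its values are $\log\mu(v)$ on $S$, and they tend to $-\infty$ elsewhere as $z\to\infty$. ∎

**Proof of Theorem 3.** Bisection fills an interval of length at most $t-1$ in $\lceil\log_2t\rceil$ rounds, so the schedule takes at most $R$ rounds.

First suppose that each segment uses its exact conditional marginals. Within a segment, each round reveals at most one position from each masked interval. By the Markov property, these positions are conditionally independent. The output law $q^*$ is thus the product of the true laws of the segments. The Markov property also gives
$$\mathrm{KL}(\nu\|q^*)=\sum_{j}I(X_j;X_{j+1})\le\big(\lceil L/(kt)\rceil-1\big)\log n,$$
where $j$ ranges over the last positions of all segments but the final one.

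Now use the embeddings of Lemma 9 and the biases $\beta_v=\log\pi(v)$. These depend only on the vertex set when the graph is regular. The first token of a segment has law $\pi$, which is represented by $h=0$.

Every later token is drawn within distance $t$ of a revealed token of its segment. Its exact marginal is therefore supported on at most $(\Delta+1)^t\le d/2$ vertices. By Lemma 9, there are width-$d$ denoisers for which $q(x)\to q^*(x)>0$ at every $x$ in the finite support of $\nu$. Hence $\mathrm{KL}(\nu\|q)\to\mathrm{KL}(\nu\|q^*)$. ∎

**Proof of Corollary 4.** In this range, $t=\Theta(\log d)=\Theta(\log n)$.

For part 1, choose $\varepsilon$ so that $1-\varepsilon$ exceeds the permitted error, and apply Theorem 2 with $R=\lfloor L/(C\log n)\rfloor$. The upper bound follows from Theorem 3 and Pinsker's inequality.

For part 2, the condition $R\ge C\log\log n$ gives $k\ge R/2$. Theorem 3 then gives error $O(L/R)$, and Theorem 2 gives $\Omega(L/R)$.

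At width $n$, standard basis embeddings approximate every marginal arbitrarily well. Bisection on segments of length $2^R-1$, analyzed as in Theorem 3, gives the last two bounds. ∎

**Proof of Proposition 5.** For part 1, let $J\le n^{\alpha/100}$ be the number of components, and replace $\theta$ by $J/(\delta mN)$. Define the heavy set as the union of the components' heavy sets. Call a position light if its token lies outside this union. A light token still has mixture probability at most $\theta$.

Each component's heavy set is a halfspace of size at most $\delta mN/J$. Applying (5) to each component and summing gives
$$2\delta+10Jmd'\log m/D^2=2\delta+o(1),$$
so Lemma 8 still holds. The quantity $\xi$ is multiplied by $J$. Since $\frac1{100}+\frac1{30}<\frac1{20}$, we still have $(7\ell+1)\xi e^\lambda=o(1)$. The rest of Appendix C is unchanged.

For part 2, follow bisection on the vertex positions. At each level, reveal the $\kappa$ digits of each midpoint one after another, processing different intervals in parallel. The intervals are separated by fully revealed vertices, so they are conditionally independent. They remain so after conditioning on digits inside them. With exact marginals, this procedure is therefore exact and takes $\kappa\lceil\log_2(L+1)\rceil$ rounds.

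The vocabulary now has $d$ symbols. Standard basis embeddings in $\mathbb R^d$ approximate all the required marginals, and the KL error tends to zero as in the proof of Theorem 3. ∎
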